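# The limit of the non-crossing normal prior in Bayesian quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convenient prior for several regression quantiles takes the coefficient vectors to be independent and normal, and then discards the configurations in which quantile planes cross. Feng, Chen and He combine such a prior with a linearly interpolated density (LID), whose accuracy requires a large number $m$ of quantiles. In this paper, we determine what the prior becomes as $m$ grows. For every design it collapses onto a single normal regression model, whose scale function is given by a distinguished point of the non-crossing cone. The fluctuations have order $m^{-1/2}$ and converge to a Gaussian process with an explicit Hermite expansion. We also find the probability that $m$ independent normal planes are ordered, up to a factor $1+o(1)$. For a fixed sample, the LID posterior has the same limit and the same fluctuations as the prior, and on the order of $m$ observations are needed to move it.

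## 1. Introduction

Linear quantile regression describes the distribution of a response $y_i$ given covariates $x_i\in\mathbb R^p$ through
$$Q_{y_i}(\tau\mid x_i)=x_i^T\beta(\tau),\qquad i=1,\dots,n.$$
Take the levels $\tau_j=j/(m+1)$, and write $\beta_j=\beta(\tau_j)$ and $B_m=(\beta_1,\dots,\beta_m)$. These quantiles do not determine a likelihood. Feng, Chen and He [7] supply one by linear interpolation:
$$\hat f(y\mid x,B_m)=\frac1{(m+1)\,x^T(\beta_{j+1}-\beta_j)},\qquad x^T\beta_j<y\le x^T\beta_{j+1}.\tag{1.1}$$
Each tail receives mass $1/(m+1)$, spread as a half-normal density of fixed scale. For the prior they suggest a normal law truncated to
$$x_i^T\beta_1<\dots<x_i^T\beta_m,\qquad i=1,\dots,n,\tag{1.2}$$
and their simulations give each coefficient a $N(0,100)$ prior. Their convergence theorem lets $m\to\infty$ with $n$ fixed, but it concerns a different prior, induced by a smooth Gaussian process. This leaves open what the truncated prior and its posterior do in the same limit.

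Several authors have built the order constraint into a prior. Hjort and Walker [9] generated ordered quantiles recursively, and Yang and Tokdar [17] parametrized non-crossing planes over convex covariate domains. Kohns and Szendrei [11] encouraged non-crossing by shrinkage across levels, while Huber, Poon and Zhu [10] used a normal prior truncated to a cone. In another setting, Zhou, Ray, Pati and Bhattacharya [18] showed that truncating a high-dimensional normal law can greatly displace its marginals.

The closest mathematical result is due to Deuschel and Zeitouni [4]. They conditioned independent points in the unit square to form an increasing sequence, and showed by large deviations that the points concentrate near the solutions of a variational problem. This corresponds to $p=2$ with a compactly supported base law, and it works on the exponential scale. For ordered normal vectors, we know of no earlier fluctuation theorem, and no asymptotic equivalent for the probability of the ordering, except when the coordinates separate into independent sets of order statistics.

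In this paper, we obtain the limit curve, the fluctuations and the asymptotic probability for every dimension and every design. If the $\beta_j$ are independent $N(\mu,\Sigma)$ before truncation, the prior converges to a point mass at the model
$$y=x^T\mu+(x^T\Sigma^{1/2}v)\,\varepsilon,\qquad\varepsilon\sim N(0,1),\tag{1.3}$$
where $v$ depends only on $\Sigma$ and the convex hull of the covariates. A prior meant to be vague therefore becomes certain of the regression function, of normal errors, and of one pattern of heteroscedasticity.

Section 2 represents the prior through independent spacings. Section 3 states the limit theorems, Section 4 works out three examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1. The non-crossing cone

Let $\mathcal X$ be a fixed compact set that spans $\mathbb R^p$ and contains the design points, and put
$$K=\{w\in\mathbb R^p:\ x^Tw>0\text{ for all }x\in\mathcal X\}.$$
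We assume that $K$ is nonempty, as it is when the model has an intercept. Then $K$ is an open convex cone whose closure contains no line.

Let $\pi_m$ be the law of $m$ independent $N(\mu,\Sigma)$ vectors, with $\Sigma$ positive definite, conditioned on $\beta_{j+1}-\beta_j\in K$ for all $j$. Let $P_m$ be the probability of this event. The choice $\mathcal X=\{x_1,\dots,x_n\}$ gives (1.2). Replacing $\beta_j$, $x$ and $y$ by $\Sigma^{-1/2}(\beta_j-\mu)$, $\Sigma^{1/2}x$ and $y-x^T\mu$, we take $\mu=0$ and $\Sigma=I$ unless stated otherwise.

The Koecher–Vinberg characteristic function of the cone is
$$\chi(\theta)=\int_Ke^{-\theta^Tw}\,dw.$$
It is finite, smooth and log-convex on the open dual cone, and it tends to infinity at the boundary; see [6, Section I.3], where the following fixed point is also discussed. Since $\chi(s\theta)=s^{-p}\chi(\theta)$, the function $\log\chi(\theta)+|\theta|^2/2$ has a unique minimizer $v$.

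Let $\xi$ have density $e^{-v^Tw}/\chi(v)$ on $K$. This law is log-concave and has exponential tails. Write $C=\operatorname{Cov}(\xi)$, with eigenvalues $c_1,\dots,c_p>0$. Stationarity at $v$ and homogeneity give
$$E\xi=v,\qquad |v|^2=p,\qquad Cv=v.\tag{2.1}$$
In particular $v\in K$, so $x^Tv$ is bounded away from zero on $\mathcal X$.

### 2.2. An exact algorithm for the prior

Let $a_1<\dots<a_m$ minimize the strictly convex function $\frac12\sum a_j^2-\sum\log(a_{j+1}-a_j)$. Put $t_j=1/(a_{j+1}-a_j)$ for $1\le j<m$, and $t_0=t_m=0$. Stationarity and uniqueness give
$$a_j=t_{j-1}-t_j,\qquad a_{m+1-j}=-a_j.\tag{2.2}$$
This sequence is the oscillator ground state of Hall, Deckert and Wiseman [8]. McKeague and Levin [12] proved that its empirical distribution tends to $N(0,1)$, and Chen and Thành [2] obtained optimal rates.

Consider the following algorithm.

1. Draw independent copies $\xi_1,\dots,\xi_{m-1}$ of $\xi$ and, independently, $\bar\beta\sim N(0,I/m)$.
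2. Form the $B_m$ with average $\bar\beta$ and spacings $\beta_{j+1}-\beta_j=\xi_j/t_j$. Denote its law by $\nu_m$.
3. Compute $S_m=\sum_j|\beta_j-\bar\beta-a_jv|^2$. Accept $B_m$ with probability $e^{-S_m/2}$, and otherwise return to step 1.

**Proposition 2.1.** *The accepted draw has law $\pi_m$; that is,*
$$\rho_m:=\frac{d\pi_m}{d\nu_m}=\frac{e^{-S_m/2}}{E_{\nu_m}e^{-S_m/2}}.$$
*Moreover, $P_m=r_m^p\,\chi(v)^{m-1}E_{\nu_m}e^{-S_m/2}$, where $r_m$ depends only on $m$.*

Tilting to make increments independent is a familiar device in limit shape problems [15]. Here the choice of $v$ and $a_j$ leaves only a quadratic form in centered independent vectors.

## 3. Theoretical properties

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $H_k$ be the Hermite polynomials orthonormal for $\phi$, and let $\phi_r$ be the standard bivariate normal density with correlation $r$.

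### 3.1. Limiting distribution of the prior

Put $z_j=\Phi^{-1}(\tau_j)$ and
$$\Delta_m=\max_{1\le j\le m}|\beta_j-z_jv|,\qquad G_m(\tau_j)=\sqrt m\,(\beta_j-z_jv),$$
with $G_m$ linear between the levels. Fix $0<\delta<1/2$.

**Theorem 3.1.** *Under $\pi_m$, $\Delta_m\to0$ in probability, and $G_m$ converges weakly in $C([\delta,1-\delta];\mathbb R^p)$ to*
$$G(\tau)=\sum_{k=0}^\infty H_k\{\Phi^{-1}(\tau)\}\,\zeta_k,$$
*where the $\zeta_k$ are independent and $\zeta_k\sim N\{0,\,C(C+kI)^{-1}\}$.*

With $z=\Phi^{-1}(\tau)$ and $z'=\Phi^{-1}(\tau')$, Mehler's formula gives
$$\operatorname{Cov}\{G(\tau),G(\tau')\}=\frac1{\phi(z)\phi(z')}\int_0^1C\,r^{C-I}\phi_r(z,z')\,dr.\tag{3.1}$$
In the direction $v$, where $C$ has eigenvalue 1, this is the usual covariance of normal sample quantiles. The other directions reflect the shape of the cone.

### 3.2. Probability of non-crossing

**Theorem 3.2.** *As $m\to\infty$,*
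$$P_m\sim\frac{\chi(v)^{m-1}}{(m!)^p}\,(2\log m)^{(p-\operatorname{tr}C)/2}\prod_{l=1}^p\Gamma(1+c_l)^{1/2}.$$
*The acceptance probability of the algorithm in Section 2.2 satisfies*
$$E_{\nu_m}e^{-S_m/2}\sim(2\log m)^{-\operatorname{tr}C/2}\prod_{l=1}^p\Gamma(1+c_l)^{1/2}.\tag{3.2}$$

Thus the expected number of trials for an exact draw grows only as a power of $\log m$, although the conditioning event is superexponentially rare.

### 3.3. Limiting distribution of the posterior

Let $L_m(Y)=\prod_i\hat f(y_i\mid x_i,B_m)$, with the design $X$ nonrandom. The LID posterior is proportional to $L_m\,d\pi_m$, and its normalizing constant is $\hat p_m(Y\mid X)$. We begin with the regime studied in [7].

**Theorem 3.3.** *Fix $n$ and put $\sigma_i=x_i^Tv$. Then*
$$\hat p_m(Y\mid X)\to L_\infty(Y):=\prod_{i=1}^n\sigma_i^{-1}\phi(y_i/\sigma_i)\quad\text{in }L^1(\mathbb R^n).$$
*If $Y$ has any Lebesgue density, then for every $\epsilon>0$ and every bounded Lipschitz function $F$ on $C([\delta,1-\delta];\mathbb R^p)$,*
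$$P(\Delta_m>\epsilon\mid X,Y)\to0,\qquad E\{F(G_m)\mid X,Y\}\to EF(G)$$
*in probability.*

The responses therefore affect neither the limit nor the fluctuations. The next theorem says how many observations are needed to move the limit. Let $D_m=\sum_j|\beta_j-a_jv|^2$, and note that $\max_j|a_j-z_j|\to0$ by Lemma A.1.

**Theorem 3.4.** *(a) Suppose that the $y_i$ are independent, with densities and second moments bounded by $M$. For all $n\ge1$ and $m\ge3$,*
$$E_Y\,E(D_m/m\mid X,Y)\le M'\,\frac{n+\log\log m}{m},\tag{3.3}$$
*where $M'$ depends only on $M$, $\mathcal X$ and the tail scale in (1.1).*

*(b) There is a conditional law of $y$ given $x$, with uniformly bounded densities and supports, for which the left side of (3.3) stays bounded away from zero as $m\to\infty$ with $n\ge20pm$.*

So the posterior collapses onto (1.3) whenever $n=o(m)$, and this range cannot be extended to $n=O(m)$.

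## 4. Examples

The planar case is explicit. Suppose that $K$ is spanned by unit vectors $d_1,d_2$ at angle $\alpha$. Then $\chi(\theta)=\sin\alpha/\{(\theta^Td_1)(\theta^Td_2)\}$, and by symmetry $v$ is $\sqrt2$ times the unit bisector. Hence
$$\chi(v)=\tan(\alpha/2),\qquad c_1=1,\qquad c_2=\tan^2(\alpha/2).\tag{4.1}$$

### 4.1. Example 1

Take an intercept and one covariate with range $[x_-,x_+]$, and let $\mu=0$ and $\Sigma=\sigma^2I$. The limit model is
$$y=\sqrt2\,\sigma(\cos\vartheta+x\sin\vartheta)\,\varepsilon,\qquad\vartheta=\tfrac12(\arctan x_-+\arctan x_+).$$
If the range is symmetric about zero, the prior forces parallel quantile lines. As the range approaches $(0,\infty)$, it forces errors proportional to $(1+x)\varepsilon$. Centering a covariate thus changes the limiting belief about heteroscedasticity.

The first simulation in [7] has a lognormal covariate and errors $(1+x)\varepsilon$. Its error shape is therefore close to the one the prior selects, although the scales differ. Our results do not measure how much this affects the reported comparisons.

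### 4.2. Example 2

Let $\mathcal X=\{(1,x):|x|\le R\}$ and $\Sigma=I$. Then $\chi(\theta_0,\theta')$ is proportional to $(\theta_0^2-|\theta'|^2/R^2)^{-p/2}$, so
$$v=(\sqrt p,0,\dots,0)^T,\qquad C=\operatorname{diag}(1,c,\dots,c),\qquad c=R^{-2}.$$
The limiting errors are homoscedastic with variance $p$, so every added covariate increases their spread. By (3.1), each slope of the median plane has asymptotic prior variance
$$\frac{\sqrt\pi\,\Gamma(1+c/2)}{m\,\Gamma\{(1+c)/2\}}.$$

### 4.3. Example 3

Take $m$ independent bivariate normal observations with correlation $\varrho\in(-1,1)$. Kendall's rank correlation equals 1 exactly when some permutation orders both coordinates. After standardization, the positive quadrant has angle $\arccos(-\varrho)$. Theorem 3.2 and (4.1) show that the probability of perfect concordance is asymptotic to
$$\frac1{m!}\left(\frac{1+\varrho}{1-\varrho}\right)^{(m-1)/2}\Gamma\!\left(\frac2{1-\varrho}\right)^{1/2}(2\log m)^{-\varrho/(1-\varrho)}.$$

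## 5. Conclusion

Under an independent normal prior, the non-crossing constraint carries information comparable to $m$ observations from the model (1.3). Refining the grid improves the interpolation but also strengthens the prior, and at a fixed sample size the prior prevails. Multiplying $\Sigma$ by a large constant only rescales the limit. This does not contradict the convergence theorem of [7], whose prior is a fixed law on quantile curves. It shows that the two priors cannot be interchanged when $m$ is large.

We have kept $p$ and $\mathcal X$ fixed, and we give no rate for the error in Theorem 3.2. We have also not identified the posterior limit when $n/m$ tends to a positive constant.

## Appendix: Technical details

Expectations are under $\nu_m$ unless indicated. The symbol $\lesssim$ hides constants independent of $m$, $n$ and the indices, and $\gamma$ is Euler's constant.

We use two facts about log-concavity. Marginals of log-concave functions are log-concave (Prékopa [14]). Log-concave densities that converge weakly to a continuous density converge uniformly (Cule and Samworth [3, Proposition 2]).

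### A.1. Proof of Proposition 2.1

For any $B_m$, put $\xi_j=t_j(\beta_{j+1}-\beta_j)$ and $\bar\beta=m^{-1}\sum\beta_j$. Summation by parts in (2.2) gives $\sum a_j=0$, $\sum a_j^2=m-1$ and $\sum a_j\beta_j=\sum\xi_j$. Since $|v|^2=p$, expanding $S_m$ yields
$$\sum_j|\beta_j|^2=m|\bar\beta|^2+2\sum_jv^T\xi_j+S_m-p(m-1).$$
The constraint says that every $\xi_j$ lies in $K$, and $dB_m=\prod_{j=1}^{m-1}t_j^{-p}\,d\bar\beta\,d\xi_1\cdots d\xi_{m-1}$. Both claims follow, with
$$r_m=m^{-1/2}\{e/(2\pi)\}^{(m-1)/2}\prod_{j=1}^{m-1}t_j^{-1}.\qquad\square$$

### A.2. Proofs of Theorems 3.1 and 3.2

The proofs rest on three lemmas. Put $\omega(u)=\phi\{\Phi^{-1}(u)\}$, $T(s)=m\omega(s/m)$ and $j^*=\min(j,m-j)$. The function $\omega$ is concave and symmetric, and it vanishes at 0 and 1. It satisfies $\omega\omega''=-1$, and $\omega(u)/u\to\infty$ as $u\to0$. Hence $T(j)\gtrsim j^*$, and $T(j)\to\infty$ for each fixed $j\ge1$. By dominated convergence,
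$$\sum_{j=1}^{m-1}\frac{1+\log j^*}{T(j)^2}\to0.\tag{A.1}$$

**Lemma A.1.**

*(a) For $1\le j<m$, we have $T(j)/\sqrt2\le t_j\le T(j)$ and $T(j)-t_j\lesssim1+\log j^*$.*

*(b) $\max_j|a_j-z_j|\to0$, and the maximum over $\tau_j\in[\delta,1-\delta]$ is $O(m^{-1}\log m)$.*

*(c) $\sum_{j=1}^{m-1}j(m-j)/(mt_j^2)=\log(2\log m)+\gamma+o(1)$.*

*Proof.* (a) Write $(\mathcal Ls)_j=2s_j-s_{j-1}-s_{j+1}$. By (2.2), $\mathcal Lt=1/t$. Suppose that $s$ and $s'$ vanish at $0$ and $m$, are positive in between, and satisfy $\mathcal Ls\le1/s$ and $\mathcal Ls'\ge1/s'$. Then $s\le s'$, because a positive maximum of $s-s'$ would give $0\le\mathcal L(s-s')\le1/s-1/s'<0$.

Since $T''=-1/T$,
$$(\mathcal LT)_j=\int_{-1}^1\frac{1-|r|}{T(j+r)}\,dr.$$
The function $1/T$ is convex, and concavity of $T$ gives $T(j+r)\ge(1-|r|/j^*)T(j)$. Also $(1-|r|)/(1-|r|/j^*)\le1-|r|+|r|/j^*$. Therefore
$$\frac1{T(j)}\le(\mathcal LT)_j\le\frac{1+1/j^*}{T(j)}\le\frac2{T(j)},$$
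and comparison gives $T/\sqrt2\le t\le T$.

It follows that $\{\mathcal L(T-t)\}_i\le1/\{i^*T(i)\}\lesssim(i^*)^{-2}$. The Green function of $\mathcal L$ is $\min(i,j)-ij/m$, which lies between $0$ and $\min(i^*,j^*)$. Thus
$$T(j)-t_j\lesssim\sum_i\min(i^*,j^*)(i^*)^{-2}\lesssim1+\log j^*.$$

(b) By symmetry it suffices to take $j>(m+1)/2$, for which
$$2(a_j-z_j)=\sum_{i=m+1-j}^{j-1}\left\{\frac1{t_i}-\int_{\tau_i}^{\tau_{i+1}}\frac{du}{\omega(u)}\right\}.$$
Replacing $1/t_i$ by $1/T(i)$ costs at most a constant times the corresponding part of (A.1). Replacing this by $1/\{(m+1)\omega(i/m)\}$ costs $O(m^{-1}\log m)$. Since $i/m\in[\tau_i,\tau_{i+1}]$, the remainder is bounded by the variation of $1/\omega$ over $[1-\tau_j,\tau_j]$ divided by $m+1$, hence by $2/\{(m+1)\omega(\tau_j)\}$. These three bounds give both assertions.

(c) By (a) and (A.1), replacing $t_j$ by $T(j)$ changes the sum by $o(1)$. What remains is a Riemann sum for $q(u)=u(1-u)/\omega(u)^2$. This function is continuous, symmetric and decreasing near 0, and $q(1/m)/m\to0$. Up to $o(1)$, the sum therefore equals
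$$\int_{-b}^b\frac{\Phi(z)\{1-\Phi(z)\}}{\phi(z)}\,dz,\qquad b=\Phi^{-1}(1-1/m).$$
The asymptotics of this integral are known (see [1]); here is a short derivation. Insert $\Phi(z)\{1-\Phi(z)\}=\int_0^1\phi_r(z,z)\,dr$ and integrate over $z$. With $Z\sim N(0,1)$, the result is
$$\int_0^1P\left(Z^2\le b^2\frac{1-r}{1+r}\right)\frac{dr}{1-r}=E\log^+\frac{b^2+Z^2}{2Z^2}=\log b^2-E\log(2Z^2)+o(1).$$
Finally, $b^2\sim2\log m$ and $E\log(2Z^2)=-\gamma$. $\square$

Put $\eta_i=\xi_i-v$. Under $\nu_m$,
$$\beta_j=\bar\beta+a_jv+h_j,\qquad h_j=\sum_{i=1}^{m-1}\left(\frac im-1_{\{i\ge j\}}\right)\frac{\eta_i}{t_i},\tag{A.2}$$
and
$$S_m=\sum_{i,k}A_{ik}\,\eta_i^T\eta_k,\qquad A_{ik}=\frac{\min(i,k)-ik/m}{t_it_k}.$$
Lemma A.1(c) therefore gives
$$ES_m=\{\log(2\log m)+\gamma\}\operatorname{tr}C+o(1).\tag{A.3}$$
The next lemma uses the kernel and Hermite expansion from de Wet and Venter's [5] analysis of tests for normality.

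**Lemma A.2.** *Let $Z_0\sim N(0,I)$ and $Z_1,Z_2,\ldots\sim N(0,C)$ be independent, and put $e_k=H_k\circ\Phi^{-1}$. Under $\nu_m$, $E\Delta_m^2\to0$ and $(G_m,S_m-ES_m)$ converges weakly to $(G^0,S)$, where*
$$G^0(\tau)=Z_0+\sum_{k\ge1}\frac{e_k(\tau)Z_k}{\sqrt k},\qquad S=\sum_{k\ge1}\frac{|Z_k|^2-\operatorname{tr}C}{k}.$$

*Proof.* Since $\sum h_j=0$, we have $\max|h_j|\le2\max|h_j-h_1|$. Doob's inequality and (A.1) give $E\max|h_j|^2\lesssim\sum t_i^{-2}\to0$. Together with Lemma A.1(b), this proves the first claim.

For levels in a compact subset of $(0,1)$ we have $t_i\gtrsim m$, so $E|\sqrt m(h_j-h_k)|^4\lesssim\{(j-k)/m\}^2$. Hence it suffices to prove convergence of the finite-dimensional distributions.

Let $J_i=((i-\frac12)/m,(i+\frac12)/m]$. For square-integrable $\psi$ on $(0,1)$ and $g$ on $(0,1)^2$, define
$$N_m(\psi)=\sqrt m\sum_i\eta_i\int_{J_i}\psi,\qquad R_m(g)=m\sum_{i,k}(\eta_i^T\eta_k-E\eta_i^T\eta_k)\iint_{J_i\times J_k}g.$$
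Independence and the Cauchy–Schwarz inequality give
$$E|N_m(\psi)|^2\lesssim\|\psi\|_2^2,\qquad ER_m(g)^2\lesssim\|g\|_2^2.\tag{A.4}$$
By Lindeberg's theorem, the vectors $N_m(e_{k-1})$ converge jointly in law, with their second moments, to the $Z_k$. Also $R_m(e_k\otimes e_k)=|N_m(e_k)|^2-E|N_m(e_k)|^2$.

The identity $\int_{-\infty}^zH_k\phi=-H_{k-1}(z)\phi(z)/\sqrt k$ and Parseval's formula show that
$$\kappa(u,u'):=\frac{\min(u,u')-uu'}{\omega(u)\omega(u')}=\sum_{k\ge1}\frac{e_{k-1}(u)e_{k-1}(u')}{k}.$$
Integration by parts, using $H_k'=\sqrt kH_{k-1}$, shows that for each $\tau$
$$\psi_\tau(u):=\frac{u-1_{\{u\ge\tau\}}}{\omega(u)}=\sum_{k\ge1}\frac{e_k(\tau)e_{k-1}(u)}{\sqrt k}.$$
Both series converge in $L^2$.

Now $S_m-ES_m=R_m(\kappa_m)$, where $\kappa_m$ equals $mA_{ik}$ on $J_i\times J_k$ and vanishes elsewhere. On $J_i$, each of $u$, $1-u$ and $\omega(u)$ is within a factor 2 of its value at $i/m$. Lemma A.1(a) thus gives $0\le\kappa_m\lesssim\kappa$ and $\kappa_m\to\kappa$ pointwise, hence in $L^2$. Similarly, if $j/m\to\tau$, then $\sqrt m\,h_j=N_m(\psi_{m,j})$ for step functions that converge boundedly to $\psi_\tau$ almost everywhere.

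Truncate the two series and bound the remainders by (A.4). The claim follows, because $\sqrt m\,\bar\beta$ is an independent $N(0,I)$ vector and $\sqrt m(a_j-z_j)\to0$ uniformly on the levels considered. $\square$

Since $ES_m\to\infty$, positivity of $S_m$ does not control the centered exponential. We use log-concavity instead, an idea applied to lower deviations of convex functions by Paouris and Valettas [13].

**Lemma A.3.** *For every $\lambda>0$, $\sup_mEe^{-\lambda(S_m-ES_m)}<\infty$. Moreover,*
$$Ee^{-S/2}=\prod_l\{e^{\gamma c_l}\Gamma(1+c_l)\}^{1/2}.$$

*Proof.* For every $\lambda>0$, the Laplace transforms of the partial sums of $S$ converge to the finite product
$$\prod_l\prod_{k\ge1}(1+2\lambda c_l/k)^{-1/2}e^{\lambda c_l/k}.$$
The bound at $2\lambda$ gives uniform integrability, so this product equals $Ee^{-\lambda S}$. Weierstrass's product for the gamma function gives the stated value at $\lambda=1/2$.

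Let $F_m$ and $F_\infty$ be the distribution functions of $S_m-ES_m$ and $S$. By the preceding paragraph, $F_\infty$ decays faster than every exponential at $-\infty$. We can therefore choose continuity points $s_1<s_0$ with
$$F_\infty(s_1)<e^{-2\lambda(s_0-s_1)}F_\infty(s_0).$$
The same inequality holds for $F_m$ when $m$ is large.

The variable $S_m$ is a convex function of the log-concave vector $(\xi_1,\dots,\xi_{m-1})$, so $F_m$ is log-concave by Prékopa's theorem. Hence $F_m(s)\le e^{-2\lambda(s_0-s)}$ for all $s\le s_1$ and all large $m$. This proves the uniform bound. $\square$

We can now prove the two theorems. Lemmas A.2 and A.3 give $Ee^{-(S_m-ES_m)/2}\to Ee^{-S/2}$. Combining this with (A.3) cancels Euler's constant and gives (3.2).

For $p=1$ and $K=(0,\infty)$, we have $v=\chi(v)=C=1$ and $P_m=1/m!$. Proposition 2.1 and (3.2) then give $r_m\sim(2\log m)^{1/2}/m!$. Substituting this into Proposition 2.1 for a general cone proves Theorem 3.2.

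The same lemmas show that $\rho_m$ is bounded in $L^2(\nu_m)$, so $\Delta_m\to0$ in $\pi_m$-probability. They also show that, for bounded continuous $F$,
$$E_{\pi_m}F(G_m)\to E\{F(G^0)e^{-S/2}\}/Ee^{-S/2}.$$
Under this tilt the $Z_k$ remain independent and $Z_0$ keeps its law. For $k\ge1$, $Z_k$ becomes centered normal with precision $C^{-1}+I/k$. Thus $Z_k/\sqrt k$ has covariance $C(C+kI)^{-1}$, which proves Theorem 3.1. $\square$

### A.3. Proof of Theorem 3.3

The likelihood depends on individual spacings and does not converge to a constant. We average it over a few spacings that have a negligible effect on $G_m$ and $\rho_m$.

We may assume $0\le F\le1$. Put $\Psi_m=\rho_mF(G_m)$, a uniformly integrable sequence with $E\Psi_m\to EF(G)$. We will show that
$$E\{L_m(Y)\Psi_m\}\to L_\infty(Y)\,EF(G)\quad\text{in }L^1(dY).\tag{A.5}$$
The left side integrates to $E\Psi_m$, so it suffices to prove
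$$\int\big[L_\infty(Y)EF(G)-E\{L_m(Y)\Psi_m\}\big]^+dY\to0.\tag{A.6}$$

For almost every $Y$, the levels $u_r=\Phi(y_r/\sigma_r)$ are distinct. Split these $Y$ into countably many sets, on each of which one relabeling and one choice of rationals $u_r'$ give
$$0<u_1'<u_1<u_2'<\dots<u_n'<u_n.$$
The integrand in (A.6) is at most $L_\infty$, so it is enough to treat one such set.

*Step 1: removing some spacings.* Call the indices $i\in[mu_r',\,mu_r'+m^{3/4})$ the $r$th buffer. Define $B_m^\circ$ by setting $\eta_i=0$ on all buffers in (A.2), and mark the corresponding quantities by a circle.

Doob's inequality gives $\sqrt m\max_j|\beta_j-\beta_j^\circ|\to0$ in probability. Also $S_m-S_m^\circ\to0$ in $L^2$. Indeed, its mean is $O(m^{-1/4})$, and its centered part is $R_m$ applied to the restriction of $\kappa_m$ to a set of vanishing measure.

Thus $\Psi_m$ differs by $o_P(1)$ from a function of $B_m^\circ$. By uniform integrability, $\Psi_m^\circ:=E(\Psi_m\mid B_m^\circ)$ satisfies
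$$\int E\{L_m(Y)|\Psi_m-\Psi_m^\circ|\}\,dY=E|\Psi_m-\Psi_m^\circ|\to0.\tag{A.7}$$

*Step 2: the effect of the buffers.* For all $j$ beyond buffer $r$ and before the next buffer, if any, $\beta_j-\beta_j^\circ$ equals one vector $V_r$. These vectors are independent of $B_m^\circ$. With $\ell=m^{-5/8}$, the central limit theorem gives, jointly in $r$,
$$V_r/\ell\Rightarrow\sum_{k=1}^n(u_k'-1_{\{k>r\}})W_k,$$
where the $W_k\sim N\{0,C/\omega(u_k')^2\}$ are independent. This linear transformation is invertible: consecutive differences recover $W_2,\dots,W_n$, and then $u_1'>0$ recovers $W_1$.

Hence $\Xi=(x_r^TV_r/\ell)_{r\le n}$ has a nondegenerate normal limit, with density $g$. For large $m$ the vector $\Xi$ has a log-concave density $g_m$, so $g_m\to g$ uniformly.

*Step 3: averaging the likelihood.* Fix $Y$ and $R>0$. Since $\Delta_m^\circ\to0$, the bins of $B_m^\circ$ at $x_r$ that meet $[y_r-R\ell,y_r+R\ell]$ have indices $j=m\{u_r+o_P(1)\}$. With probability tending to one, the corresponding bins of $B_m$ are their translates by $\ell\Xi_r$. On this event, which depends only on $B_m^\circ$,
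$$E\{L_m(Y)\mid B_m^\circ\}\ge\int_{[-R,R]^n}g_m(s)\prod_r\hat f(y_r-\ell s_r\mid x_r,B_m^\circ)\,ds.$$

By Bernstein's inequality and a union bound, the averages of $\xi_j$ over runs of $k=\lfloor m^{1/4}\rfloor$ consecutive indices converge to $v$ uniformly in probability. Each run of $k$ bins near $y_r$ therefore has width
$$\{1+o_P(1)\}\,\frac{k\sigma_r}{m\,\omega(u_r)}=o_P(\ell),$$
and it carries mass $k/(m+1)$. Consequently, the measure $\hat f(y_r-\ell s\mid x_r,B_m^\circ)\,ds$ on $[-R,R]$ converges weakly, in probability, to $\{\omega(u_r)/\sigma_r\}\,ds$.

Since $\prod_r\omega(u_r)/\sigma_r=L_\infty(Y)$, letting $R\to\infty$ gives $E\{L_m(Y)\mid B_m^\circ\}\ge L_\infty(Y)-o_P(1)$. Uniform integrability of $\Psi_m^\circ$ now yields
$$\liminf_mE\{L_m(Y)\Psi_m^\circ\}\ge L_\infty(Y)EF(G).$$
Dominated convergence and (A.7) prove (A.6), and hence (A.5).

Taking $F=1$ gives the limit of $\hat p_m(Y\mid X)$. Taking ratios gives the limit of the posterior expectation, because $L_\infty>0$. Finally,
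$$\int E_{\pi_m}\{L_m(Y)1_{\{\Delta_m>\epsilon\}}\}\,dY=\pi_m(\Delta_m>\epsilon)\to0,$$
which proves the remaining assertion. $\square$

### A.4. Proof of Theorem 3.4

Write $\log^-s=\max(0,-\log s)$.

**Lemma A.4.** *If $y$ is independent of $B_m$, with density and second moment bounded by $M$, then $E_yE\log^-\hat f(y\mid x,B_m)\le M_1$. The constant $M_1$ does not depend on $m$ or on $x\in\mathcal X$.*

*Proof.* Let $J\in\{0,\dots,m\}$ index the bin containing $y$, and put $d=(|y|+|x|\Delta_m)/x^Tv$. The inequalities $x^T\beta_J<y\le x^T\beta_{J+1}$, where applicable, give $z_J\le d$ and $z_{J+1}\ge-d$. Therefore
$$\frac{J^*+1}{m+1}\ge\Phi(-d),\qquad\text{so}\qquad\log\frac{m+1}{J^*+1}\lesssim1+d^2.$$

If $J\in\{0,m\}$, then $|z_1|\le d$, and $y$ is within $2d\,x^Tv$ of the nearest fitted quantile. The half-normal tail gives $\log^-\hat f\lesssim1+d^2$.

Otherwise, $t_J\gtrsim J^*$ and $\log s\le\log(m/J^*)+sJ^*/m$ give
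$$\log^-\hat f=\log^+\frac{(m+1)\,x^T\xi_J}{t_J}\lesssim1+d^2+\frac{J^*}m\,x^T\xi_J.$$
Given $B_m$, bin $j$ has probability at most $Mx^T\xi_j/t_j$. The last term therefore has expectation $\lesssim m^{-1}\sum_jE(x^T\xi_j)^2\lesssim1$. Lemma A.2 bounds $E_yEd^2$. $\square$

(a) Since $D_m=m|\bar\beta|^2+S_m$,
$$E(e^{D_m/4}\mid X,Y)\le\frac{E(L_me^{m|\bar\beta|^2/4})}{E(L_me^{-S_m/2})}.$$
Apply Jensen's inequality to the left side and to the denominator:
$$\tfrac14E(D_m\mid X,Y)\le\log E(L_me^{m|\bar\beta|^2/4})+\sum_iE\log^-\hat f(y_i\mid x_i,B_m)+\tfrac12ES_m.$$
For each $B_m$ we have $E_YL_m\le M^n$, and $Ee^{m|\bar\beta|^2/4}=2^{p/2}$. The first term thus has $Y$-expectation at most $n\log M+\frac p2\log2$. Lemma A.4 and (A.3) bound the other two terms, which proves (3.3).

(b) We bound the numerator and denominator of the posterior separately, in the manner of Schwartz [16]. Let $y_i=\Lambda x_i^Tv+y_i'$, where the $y_i'$ are independent and uniform on $[0,1]$, and $\Lambda>0$ is chosen below.

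Translating every $\beta_j$ by $\Lambda v$ preserves the constraint and multiplies the prior density by $\exp(-m\Lambda v^T\bar\beta-mp\Lambda^2/2)$. Since $\rho_m\ge e^{-S_m/2}$, Jensen's inequality gives
$$\log\hat p_m(Y\mid X)\ge-\sum_iE\log^-\hat f(y_i'\mid x_i,B_m)-\tfrac12mp\Lambda^2-\tfrac12ES_m.$$
By Lemma A.4 and Markov's inequality, with probability at least $3/4$ this is at least
$$-n\{4M_1+\Lambda^2/40+o(1)\},$$
where $M_1$ does not depend on $\Lambda$. Choose $\Lambda$ so that $\Lambda^2/18>4M_1+\Lambda^2/40+1$.

A positive fraction of the indices have $z_j\in[\Lambda/3,\Lambda/2]$. If $\epsilon$ is small, $m$ is large and $D_m\le\epsilon m$, then one of these indices satisfies $x^T\beta_j\le\Lambda x^Tv$ for all $x\in\mathcal X$. For such a $B_m$,
$$E_YL_m\le\{1-\Phi(\Lambda/3)\}^n\le e^{-n\Lambda^2/18}.$$
Hence $\int_{\{D_m\le\epsilon m\}}L_m\,d\pi_m\le4e^{-n\Lambda^2/18}$ with probability at least $3/4$.

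Both bounds hold with probability at least $1/2$, and then the posterior mass of $\{D_m\le\epsilon m\}$ is $o(1)$. The left side of (3.3) therefore has lower limit at least $\epsilon/2$. $\square$
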